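\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{algorithm}{Algorithm}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem*{example*}{Example}
\newenvironment{assumption}[2]{\par\medskip\noindent\textbf{Assumption #1.} (#2) \itshape}{\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathbb{E}_n}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\QED}{\hfill Q.E.D.}

\begin{document}

\title{\textsc{Quantile Regression with Moderate Nonclassical Measurement Errors and No Instruments}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linear quantile regression can be corrected for measurement error in one continuous regressor without instruments, repeated measurements, or validation data. The error must be nondifferential, uncorrelated with the true regressors, and moderate: its absolute moment of order $K+1$ is $o(n^{-1/2})$ for some $K\ge2$. Otherwise its distribution is unknown and may depend on the regressors in any way. Suppose the regressors are bounded, the coefficients have $K+1$ derivatives in the quantile level, and a linear independence condition holds, for which primitive sufficient conditions are given. If the model is not of location-scale form in the mismeasured regressor, an iterated least squares estimator of the coefficient process is $\sqrt n$-consistent and asymptotically Gaussian. In location-scale models, a bias of the order of the error variance is unavoidable. For errors that shrink at slower polynomial rates, the estimator's rate cannot be improved, even with classical errors of known distribution. A separate result, for classical errors, extends the corrected moments of Evdokimov and Zeleneev (2023) to nondifferentiable moment functions with smooth expectations, under their identification conditions.
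\end{abstract}

\section{Introduction}

Correcting a nonlinear model for Errors-In-Variables (EIV) usually takes extra data and an error that is independent of the truth. Many datasets offer no credible instrument, and validation studies often reject independence (Bound, Brown, and Mathiowetz, 2001).

This paper shows that linear quantile regression can do without both when the errors are moderate. The model is
\begin{equation}\label{eq:model}
Q_{Y_i|X_i^*,W_i}(q)=\beta(q)X_i^*+W_i'\alpha(q),\qquad X_i=X_i^*+\varepsilon_i,
\end{equation}
for $q$ in an interval of quantile levels. The scalar $X_i^*$ is unobserved, $W_i$ contains a constant, and the data are $\{Y_i,X_i,W_i\}_{i=1}^n$.

\begin{example*}[Heterogeneous Slopes]
Let $Y_i=\Phi^{-1}(U_i)+(1+U_i)X_i^*$, where the rank $U_i$ is uniform and independent of $(X_i^*,X_i)$, and $X_i^*$ is continuously distributed on $[0,1]$. Some respondents report $X_i^*$ exactly, some round it, and others make errors whose variance and skewness depend on $X_i^*$. The researcher knows nothing about this behavior. \hfill$\blacksquare$
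\end{example*}

The starting point is Evdokimov and Zeleneev (2023, henceforth EZ). They let the size $\tau_n$ of the error shrink with $n$, expand the moment function to order $K$, and estimate the unknown coefficients $\gamma$ of the expansion along with the parameter. This yields $\sqrt n$-consistency when $\tau_n=o(n^{-1/(2K+2)})$. Their method needs a differentiable moment function, which excludes quantile models. It also needs classical errors and a rank condition, which they verify for $K=2$ using a second measurement.

I keep their condition on $\tau_n$. Apart from its size, the error only has to be nondifferential and uncorrelated with the true regressors. For bounded regressors, a continuous $X_i^*$, and coefficients with $K+1$ derivatives in $q$, there are three main results.
\begin{enumerate}
\item Suppose that, at almost every value of $W_i$, the quantile lines $x\mapsto\beta(q)x+W_i'\alpha(q)$ are not all parallel and do not all pass through one point. Under a linear independence condition, the coefficients can be estimated at the rate $n^{-1/2}+\tau_n^{K+1}$. Under EZ's condition on $\tau_n$, the estimator is asymptotically Gaussian and unbiased (Theorem~\ref{thm:main}). Linear independence holds for every $K$ if the coefficients are analytic on $(0,1)$, the outcome has full support, and $\beta$ is bounded and of one sign.
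\item The excluded configurations are the location-scale models. There, two observationally equivalent data generating processes can have coefficients that differ by order $\tau_n^2$ (Theorem~\ref{thm:ls}).
\item When $\tau_n$ shrinks polynomially, the term $\tau_n^{K+1}$ cannot be improved, even for a classical error with a known density (Theorem~\ref{thm:lower}). So ignorance about the error does not change the worst-case rate.
\end{enumerate}

The method gives each observation its own vector $\gamma_i$. This is possible because each observation contributes a continuum of moments, one for each $q$, and its error moves them, to order $K$, along only $K$ directions. The model determines these directions. The difficulty is to show that such movements cannot imitate a change in the coefficient functions. It turns out that the $k$-th direction is a rational function of $x$, with a pole of order $2k-2$ at the point where neighboring quantile lines cross. Unless the model is location-scale, that point moves with $q$, and the poles cannot cancel.

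There is a price. Linearity of the quantiles is an identifying assumption here, and one should expect large standard errors near the location-scale case. The results are asymptotic, and I make no claim of efficiency.

\smallskip
\noindent\textbf{Related Literature} \ Existing corrections of quantile regression for a mismeasured regressor use an instrument (Schennach, 2008), repeated measurements (Firpo, Galvao, and Song, 2017), a specified error distribution (Wei and Carroll, 2009; Wang, Stefanski, and Zhu, 2012), or spherical symmetry (He and Liang, 2000). Wei and Carroll already use the fact that the quantile process determines the conditional likelihood. Chesher (2017) derives the second-order bias under classical errors. For nonclassical errors, Hu and Schennach (2008) and Evdokimov and Zeleneev (2024) rely on instruments.

Identification without side information goes back to Reiers\o l (1950). Schennach and Hu (2013) and, for nonclassical errors, Hu, Schennach, and Shiu (2022) obtain it in regressions with an additive independent disturbance, under conditions that exclude the example behind Theorem~\ref{thm:ls}. Closest in spirit are Hausman, Liu, Luo, and Palmer (2021), who use linear quantiles to identify a classical error in the \emph{outcome}; see also Su (2026). These papers allow errors of fixed size, which I do not.

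Projecting out higher derivatives of a likelihood with respect to an incidental parameter is an idea of Waterman and Lindsay (1996), developed by Bonhomme, Jochmans, and Weidner (2024, 2026). Here the common parameter is a function, the directions to be projected out depend on its derivatives, and the main task is to prove that the projection leaves it identified. I know of no earlier $\sqrt n$-consistent estimator for \eqref{eq:model} that allows unknown nonclassical errors of this size without side information.

\smallskip
\noindent\textbf{Organization of the paper} \ Section~\ref{sec:frame} develops the estimator and its identification. Section~\ref{sec:limits} gives the two lower bounds. Section~\ref{sec:ext} treats general nondifferentiable moments, including instrumental variable quantile regression. Proofs are in the appendices.

\section{Moderate Nonclassical Errors Framework}\label{sec:frame}

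Write $R_i=(X_i,W_i')'$, $R_i^*=(X_i^*,W_i')'$, $r=(x,w')'$, and $\theta=(\beta,\alpha')'$. For each $n$ the observations are i.i.d., and $\En$ is the sample average. Dots denote derivatives in $q$. The norm $\norm{\cdot}_k$ is the largest supremum norm of the derivatives of orders $0,\dots,k$. For $k=K+1$, the last of these is read as the Lipschitz constant of the $K$-th derivative.

Fix $K\ge2$ and nondegenerate compact intervals $\Q$ and $\Q^+\subset(0,1)$, with $\Q$ in the interior of $\Q^+$.

\begin{assumption}{LQ}{Linear Quantiles}
For $q\in\Q^+$, the $q$-quantile of $Y_i$ given $R_i^*$ is $R_i^{*\prime}\theta_n(q)$. On $\Q^+$, $\norm{\theta_n}_{K+1}\le L$ for a known $L$, and $\theta_n\to\theta_0$ uniformly.
\end{assumption}

One may think of $\theta_n=\theta_0$. Dependence on $n$ makes the results locally uniform.

\begin{assumption}{NME}{Nonclassical Moderate Errors}
(i) $Y_i$ and $X_i$ are independent given $R_i^*$; (ii) $\E|\varepsilon_i|^{K+1}\le\tau_n^{K+1}$ with $\tau_n\to0$; (iii) $\E[R_i^*\varepsilon_i]$ is zero, or at most $O(\tau_n^{K+1})$.
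\end{assumption}

Part (iii) fixes the units of $X_i^*$: it holds automatically if $X_i^*$ is redefined as the linear projection of $X_i$ on $R_i^*$. The distribution of $\varepsilon_i$ given $R_i^*$ need not have mean zero, have a density, or vary continuously with $R_i^*$.

Assumption A.1 in Appendix~\ref{app:reg} collects the regularity conditions. It requires a bounded outcome density, regressors in a compact set $\mathcal R=\mathcal X\times\mathcal W$ on which the quantiles are strictly increasing, and a limit $P_0$ for the distribution of $R_i^*$.

\subsection{Special Case: Quadratic Expansion}

For a candidate coefficient function $\vartheta$, let $D=D(q,r,\vartheta)\equiv r'\dot\vartheta(q)$. The original moment function is
\[
g_i(q,\vartheta)\equiv D(q,R_i,\vartheta)\,\big(q-1\{Y_i\le R_i'\vartheta(q)\}\big).
\]
It cannot be expanded in $X_i$, but its conditional mean can. At the true coefficients,
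\begin{equation}\label{eq:quad}
\E[g_i\mid R_i,X_i^*]=-\varepsilon_i\,\beta+\varepsilon_i^2\left(\frac{\beta^2\dot D}{2D^2}-\frac{\beta\dot\beta}{D}\right)+O(|\varepsilon_i|^3).
\end{equation}
A small change $\delta(q)$ in the coefficients changes this mean by approximately $-R_i'\delta(q)$, which is linear in $X_i$. If the quantile lines are parallel, the bracket in \eqref{eq:quad} does not depend on $X_i$, and a constant error variance looks like a change in the intercept. In general, the bracket is nonlinear in $X_i$ and its shape varies with $q$. This variation is the source of identification.

\subsection{General Case: Expansion of Order $K$}

Let $\vartheta_1$ be the first component of $\vartheta$, and define $B=(B_1,\dots,B_K)'$ by
\begin{equation}\label{eq:B}
B_k(q,r,\vartheta)\equiv\frac{D}{k!}\left(-\frac1D\frac{\partial}{\partial q}\right)^{k-1}\left[\frac{\vartheta_1(q)^k}{D}\right].
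\end{equation}
Thus $B_1=\vartheta_1$, and $B_2$ is the bracket in \eqref{eq:quad}. The \emph{corrected moment function} and the true values of its nuisance parameters are
\[
\psi_i(q,\vartheta,\gamma_i)\equiv g_i(q,\vartheta)-B(q,R_i,\vartheta)'\gamma_i,\qquad \gamma_{0ik}\equiv(-\varepsilon_i)^k .
\]
Let $\Theta$ be the set of functions $\vartheta$ on $\Q$ with $\norm{\vartheta}_{K+1}\le L$.

\begin{lemma}\label{lem:exp}
Let Assumptions LQ, NME(i), and A.1 hold. There are constants $\bar a,C>0$ such that, for large $n$, all $q\in\Q$, and all $\vartheta\in\Theta$ with $a\equiv\norm{\vartheta-\theta_n}_0\le\bar a$,
\[
\Big|\E[\psi_i(q,\vartheta,\gamma_{0i})\mid R_i,X_i^*]-R_i'(\theta_n-\vartheta)(q)\Big|
\le C\Big(a^{2-\frac1{K+1}}+\sum_{k=1}^{K+1}|\varepsilon_i|^k a^{1-\frac k{K+1}}\Big),
\]
where $a^0\equiv1$.
\end{lemma}

\subsection{The Estimator}

Lemma~\ref{lem:exp} suggests estimating $\theta_n-\vartheta$ by a regression with individual effects:
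\begin{equation}\label{eq:LS}
\min_{\delta(\cdot),\,\gamma_1,\dots,\gamma_n}\ \En\int_\Q\big(\psi_i(q,\vartheta,\gamma_i)-R_i'\delta(q)\big)^2dq
\quad\text{subject to}\quad \En[C_i\gamma_i]=0 .
\end{equation}
Here $C_i\gamma_i\equiv R_i\gamma_{i1}+e_1\gamma_{i2}$, and $e_1$ is the first unit vector. Since $C_i\gamma_{0i}=-R_i^*\varepsilon_i$, the constraint is the sample analog of Assumption NME(iii).

The solution has a closed form. For a function $f$ on $\Q$, let $\Lambda_if\in\mathbb R^K$ be the coefficients, and $M_if$ the residual, of the $L^2(\Q)$ projection of $f$ on $B(\cdot,R_i,\vartheta)$. Define the linear operators
\begin{equation}\label{eq:S}
\hat N\delta\equiv\En[C_i\Lambda_i(R_i'\delta)],\qquad
\hat S\delta\equiv\En[R_iM_i(R_i'\delta)]+\hat N^*\hat N\delta,
\end{equation}
where $\hat N^*$ is the $L^2$ adjoint, and let
\begin{equation}\label{eq:phi}
\hat\delta(\vartheta)\equiv\En\hat\phi_i,\qquad \hat\phi_i\equiv\hat S^{-1}\big(R_iM_ig_i+\hat N^*C_i\Lambda_ig_i\big).
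\end{equation}
If any of these objects is undefined, set $\hat\phi_i=0$.

To see that $\hat\delta$ solves \eqref{eq:LS}, note that it minimizes
\[
\En\int_\Q\{M_i(g_i-R_i'\delta)\}^2dq+\big|\En C_i\Lambda_i(g_i-R_i'\delta)\big|^2 .
\]
Adding $c\,\vartheta_1$ to $\delta$, for a constant vector $c$, leaves the first term unchanged and shifts the vector in the second by $-\En[R_iR_i']c$. Hence the second term vanishes at the minimum.

\begin{algorithm}\label{alg}\leavevmode
\begin{enumerate}
\item Run the usual quantile regressions of $Y_i$ on $R_i$ for $q\in\Q$. Let $\vartheta^{(0)}$ be an element of $\Theta$ closest to the result in $\norm{\cdot}_0$.
\item For $j=0,\dots,J-1$, where $J=\lceil\ln n\rceil$, let $\vartheta^{(j+1)}$ be an element of $\Theta$ closest to $\vartheta^{(j)}+\hat\delta(\vartheta^{(j)})$.
\item Report $\hat\theta\equiv\vartheta^{(J)}+\hat\delta(\vartheta^{(J)})$ and $\hat\Sigma(q,u)\equiv\En[\hat\phi_i(q)\hat\phi_i(u)']$, with $\hat\phi_i$ evaluated at $\vartheta^{(J)}$.
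\end{enumerate}
\end{algorithm}

Every step is a convex problem. The only smoothing is in the scalar $q$, whatever the dimension of $W_i$.

\begin{assumption}{ID}{Identification}
(i) Under $P_0$, for almost every $w$, the distribution of $X^*$ given $W=w$ has no atoms, and the lines $x\mapsto\beta_0(q)x+w'\alpha_0(q)$, $q\in\Q$, are not all parallel and do not all pass through one point of $\mathbb R^2$.
(ii) For every $r\in\mathcal R$, the functions $B_1(\cdot,r,\theta_0),\dots,B_K(\cdot,r,\theta_0)$ are linearly independent on $\Q$.
\end{assumption}

To describe the limit, let $R\sim P_0$, let $U$ be uniform on $(0,1)$ and independent of $R$, and put $g^0(q)\equiv D(q,R,\theta_0)(q-1\{U\le q\})$. Define $N$, $S$, and $\phi$ by \eqref{eq:S} and \eqref{eq:phi}, with $\theta_0$, $R$, $g^0$, and $\E$ in place of $\vartheta$, $R_i$, $g_i$, and $\En$.

\begin{theorem}[Rate and Asymptotic Normality]\label{thm:main}
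Under Assumptions LQ, NME, ID, and A.1, the operator $S$ is invertible and
\[
\sup_{q\in\Q}|\hat\theta(q)-\theta_n(q)|=O_p\big(n^{-1/2}+\tau_n^{K+1}\big).
\]
If also $\tau_n=o(n^{-1/(2K+2)})$, then $\sqrt n(\hat\theta-\theta_n)$ converges weakly, in the supremum norm on $\Q$, to a centered Gaussian process with covariance $\Sigma(q,u)\equiv\E[\phi(q)\phi(u)']$. Moreover, $\hat\Sigma\to_p\Sigma$ uniformly, and $\Sigma(q,q)$ is positive definite.
\end{theorem}

\begin{remark}
$\hat\Sigma$ is a variance estimator clustered by observation, and the usual $t$-tests and confidence intervals based on it are asymptotically valid. The limit does not depend on the distribution of the errors.
\end{remark}

\begin{remark}
Suppose $\theta_n=\theta_0$ is infinitely differentiable, ID(ii) holds for all $K$, and all standardized moments of $\varepsilon_i$ are bounded. Then any standard deviation of order $n^{-b}$, $b>0$, is covered by taking $K+1>1/(2b)$.
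\end{remark}

\begin{remark}
If $X_i$ is a prediction of $X_i^*$, the natural restriction is $\E[R_i\varepsilon_i]=0$ in place of NME(iii). Theorem~\ref{thm:main} and its proof then hold with $C_i\gamma_i\equiv R_i\gamma_{i1}$.
\end{remark}

\subsection{Model Identification}

The next lemma is the reason why no instrument is needed. No change in the coefficients can be imitated by error moments of order two or higher, however these moments vary with the regressors.

\begin{lemma}\label{lem:id}
Let Assumptions LQ, ID(i), and A.1 hold. Suppose that a function $\delta$ and measurable functions $p_1,\dots,p_K$ satisfy, for $P_0$-almost every $r$,
\begin{equation}\label{eq:null}
r'\delta(q)=\sum_{k=1}^Kp_k(r)B_k(q,r,\theta_0)\quad\text{for all }q\in\Q .
\end{equation}
Then $p_2=\dots=p_K=0$ almost surely.
\end{lemma}

The solutions that remain are changes in the units of $X_i^*$, which the constraint in \eqref{eq:LS} excludes.

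Assumption ID(ii) has a simple sufficient condition.

\begin{lemma}\label{lem:prim}
Suppose $\theta_0$ is real analytic on $(0,1)$ and, for every $r\in\mathcal R$, the map $q\mapsto r'\theta_0(q)$ has a positive derivative and takes $(0,1)$ onto $\mathbb R$. If $\int_0^1|\beta_0|^Kdq<\infty$ and $\int_0^1\beta_0^k\,dq\ne0$ for $k=1,\dots,K$, then Assumption ID(ii) holds.
\end{lemma}

\begin{example*}[Heterogeneous Slopes, continued]
The points $(1+q,\Phi^{-1}(q))$ are not collinear, so ID(i) holds. Lemma~\ref{lem:prim} gives ID(ii) for every $K$ and every $\Q$. \hfill$\blacksquare$
\end{example*}

\section{Limits of the Correction}\label{sec:limits}

In this section $W_i=1$. The quantile lines are parallel or concurrent on $(0,1)$ exactly when the model has the location-scale form
\begin{equation}\label{eq:ls}
Y_i=b_0+b_1X_i^*+(s_0+s_1X_i^*)V_i,\qquad V_i\text{ independent of }X_i^* .
\end{equation}
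This exception cannot be removed.

\begin{theorem}[Location-Scale Models]\label{thm:ls}
Let $\theta_0$ be given by \eqref{eq:ls}, where $s_0+s_1x>0$ on $\mathcal X$, and $V_i$ has a bounded density and an infinitely differentiable quantile function. Let $\norm{\theta_0}_{K+1}<L$ on $\Q^+$, and let $\beta_0(q_0)\neq0$ for some $q_0\in\Q$. Under $P_0$, let $X^*$ be nondegenerate with support in the interior of $\mathcal X$.

For any $\tau_n\to0$, there are $c>0$ and two sequences of data generating processes that, for large $n$, satisfy Assumptions LQ, NME, and A.1, generate the same distribution of $(Y_i,X_i)$, and have coefficient vectors at $q_0$ that differ by at least $c\tau_n^2$.
\end{theorem}

For comparison, $\tau_n^2$ is the order of the bias from ignoring a classical error altogether. The next result applies whether or not Assumption ID holds.

\begin{theorem}[Optimality of the Rate]\label{thm:lower}
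Take a fixed distribution of $(Y_i,X_i^*)$ that satisfies Assumptions LQ and A.1 with $X_i=X_i^*$. Suppose $\theta_0$ is infinitely differentiable, $\norm{\theta_0}_{K+1}<L$ on $\Q^+$, and $\beta_0(q_0)\ne0$ for some $q_0\in\Q$. Suppose $X_i^*$ has a density in $C^\infty(\mathbb R)$ supported in the interior of $\mathcal X$. Let $0<\tau_n\le n^{-b}$ for some $b>0$.

There are a symmetric density $p$ with all moments finite and $\int|t|^{K+1}p(t)dt=1$, a constant $c>0$, and sequences $\theta_n^+$ and $\theta_n^-$ satisfying Assumption LQ, with the following properties. First, $|\theta_n^+(q_0)-\theta_n^-(q_0)|\ge c\tau_n^{K+1}$ for large $n$. Second, if $\varepsilon_i/\tau_n$ has density $p$ and is independent of $(Y_i,X_i^*)$, the total variation distance between the two distributions of $\{Y_i,X_i\}_{i=1}^n$ tends to zero.
\end{theorem}

After $X_i$ is censored as described in Appendix~\ref{app:reg}, both sequences satisfy Assumptions NME and A.1. Hence the rate in Theorem~\ref{thm:main} cannot be improved under its assumptions. In particular, no estimator is $\sqrt n$-consistent along all such sequences when $\sqrt n\,\tau_n^{K+1}\to\infty$.

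\section{Extension: General Nondifferentiable Moments}\label{sec:ext}

Section~\ref{sec:frame} uses a model for the conditional distribution of the outcome. Instrumental variable quantile regression (Chernozhukov and Hansen, 2005) provides no such model, and EZ single it out as beyond their method. With classical errors, it can be handled by replacing their derivatives with finite differences of a suitable step. See Hong, Mahajan, and Nekipelov (2015) on numerical derivatives of nonsmooth sample moments.

In this section $\theta$ is finite dimensional, $(X_i^*,S_i)$ has a fixed distribution, and $\E[g(X_i^*,S_i,\theta_0)]=0$. Let $h\equiv n^{-1/(2K+2)}$, let $\nabla_hf(x)\equiv(f(x+h)-f(x))/h$, and define
\[
\psi_i(\theta,\gamma)\equiv g(X_i,S_i,\theta)-\sum_{k=2}^K\gamma_k\nabla_h^kg(X_i,S_i,\theta),\qquad
G(t,\theta)\equiv\E[g(X_i^*+t,S_i,\theta)].
\]
Let $(\hat\theta,\hat\gamma)$ minimize $(\En\psi_i)'\hat\Xi(\En\psi_i)$ over a compact set $\mathcal B$, up to $o_p(1/n)$.

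\begin{assumption}{NS}{Nonsmooth Moments}
(i) The components of $g(\cdot,\cdot,\theta)$ form uniformly bounded, suitably measurable VC classes, and $\E|g(X_i^*+t,S_i,\theta)-g(X_i^*,S_i,\theta_0)|^2\to0$ as $(t,\theta)\to(0,\theta_0)$.
(ii) The derivatives $\partial_t^kG$, $k\le K+1$, are continuous and bounded. The derivatives $\partial_t^k\partial_\theta G$, $k\le K$, are continuous and bounded by $C(1+|t|)$.
(iii) The point $(\theta_0,0)$ is interior to $\mathcal B$ and is the only zero in $\mathcal B$ of $m(\theta,\gamma)\equiv G(0,\theta)-\sum_{k=2}^K\gamma_k\partial_t^kG(0,\theta)$. The Jacobian $\Psi$ of $m$ at this point has full column rank.
(iv) $\hat\Xi\to_p\Xi$, a symmetric positive definite matrix.
\end{assumption}

Part (iii) is EZ's identification condition, with the derivatives taken outside the expectation.

\begin{theorem}\label{thm:gmm}
Let Assumption NS hold. Let $\varepsilon_i$ be independent of $(X_i^*,S_i)$, with $\E\varepsilon_i=0$ and $\E|\varepsilon_i|^{K+1}=o(n^{-1/2})$. Then there is a nonrandom sequence $\gamma_n\to0$ such that
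\[
\sqrt n\begin{pmatrix}\hat\theta-\theta_0\\ \hat\gamma-\gamma_n\end{pmatrix}
=-(\Psi'\Xi\Psi)^{-1}\Psi'\Xi\,\sqrt n\,\En g(X_i^*,S_i,\theta_0)+o_p(1).
\]
\end{theorem}

So $\hat\theta$ has the normal limit that EZ obtain for smooth moments. For instrumental variable quantile regression, $g=(1\{y\le\beta x+w'\alpha\}-q)\varphi(z,w)$. Parts (i) and (ii) then hold if $X_i^*$, $W_i$, and $\varphi$ are bounded and the distribution function of $Y_i$ given $(X_i^*,W_i,Z_i)$ has $K+1$ continuous, uniformly bounded derivatives in $y$. Part (iii) remains an assumption on the instruments.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bonhomme, S., K. Jochmans, and M. Weidner (2024): ``A Neyman-Orthogonalization Approach to the Incidental Parameter Problem,'' arXiv:2412.10304.

Bonhomme, S., K. Jochmans, and M. Weidner (2026): ``Orthogonal Moments in Likelihood Models,'' arXiv:2609.31561.

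Bound, J., C. Brown, and N. Mathiowetz (2001): ``Measurement Error in Survey Data,'' \emph{Handbook of Econometrics}, 5, 3705--3843.

Chernozhukov, V., and C. Hansen (2005): ``An IV Model of Quantile Treatment Effects,'' \emph{Econometrica}, 73, 245--261.

Chesher, A. (2017): ``Understanding the Effect of Measurement Error on Quantile Regressions,'' \emph{Journal of Econometrics}, 200, 223--237.

Evdokimov, K. S., and A. Zeleneev (2023): ``Simple Estimation of Semiparametric Models with Measurement Errors,'' arXiv:2306.14311, version of November 2026.

Evdokimov, K. S., and A. Zeleneev (2024): ``Nonparametric Identification and Estimation with Non-Classical Errors-in-Variables,'' arXiv:2403.11309.

Firpo, S., A. F. Galvao, and S. Song (2017): ``Measurement Errors in Quantile Regression Models,'' \emph{Journal of Econometrics}, 198, 146--164.

Hausman, J., H. Liu, Y. Luo, and C. Palmer (2021): ``Errors in the Dependent Variable of Quantile Regression Models,'' \emph{Econometrica}, 89, 849--873.

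He, X., and H. Liang (2000): ``Quantile Regression Estimates for a Class of Linear and Partially Linear Errors-in-Variables Models,'' \emph{Statistica Sinica}, 10, 129--140.

Hong, H., A. Mahajan, and D. Nekipelov (2015): ``Extremum Estimation and Numerical Derivatives,'' \emph{Journal of Econometrics}, 188, 250--263.

Hu, Y., and S. M. Schennach (2008): ``Instrumental Variable Treatment of Nonclassical Measurement Error Models,'' \emph{Econometrica}, 76, 195--216.

Hu, Y., S. M. Schennach, and J.-L. Shiu (2022): ``Identification of Nonparametric Monotonic Regression Models with Continuous Nonclassical Measurement Errors,'' \emph{Journal of Econometrics}, 226, 269--294.

Pakes, A., and D. Pollard (1989): ``Simulation and the Asymptotics of Optimization Estimators,'' \emph{Econometrica}, 57, 1027--1057.

Reiers\o l, O. (1950): ``Identifiability of a Linear Relation between Variables Which Are Subject to Error,'' \emph{Econometrica}, 18, 375--389.

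Schennach, S. M. (2008): ``Quantile Regression with Mismeasured Covariates,'' \emph{Econometric Theory}, 24, 1010--1043.

Schennach, S. M., and Y. Hu (2013): ``Nonparametric Identification and Semiparametric Estimation of Classical Measurement Error Models without Side Information,'' \emph{Journal of the American Statistical Association}, 108, 177--186.

Su, X. (2026): ``Endogenous Quantile Regression with Measurement Error in Dependent Variable,'' arXiv:2605.20601.

van der Vaart, A. W. (1998): \emph{Asymptotic Statistics}, Cambridge University Press.

van der Vaart, A. W., and J. A. Wellner (1996): \emph{Weak Convergence and Empirical Processes}, Springer.

Wang, H. J., L. A. Stefanski, and Z. Zhu (2012): ``Corrected-Loss Estimation for Quantile Regression with Covariate Measurement Errors,'' \emph{Biometrika}, 99, 405--421.

Waterman, R. P., and B. G. Lindsay (1996): ``Projected Score Methods for Approximating Conditional Scores,'' \emph{Biometrika}, 83, 1--13.

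Wei, Y., and R. J. Carroll (2009): ``Quantile Regression with Measurement Error,'' \emph{Journal of the American Statistical Association}, 104, 1129--1143.
\par}

\appendix
\numberwithin{equation}{section}

\section{Regularity Conditions}\label{app:reg}

\begin{assumption}{A.1}{Regularity}
(i) $R_i$ and $R_i^*$ take values in a compact set $\mathcal R=\mathcal X\times\mathcal W$, where $\mathcal X$ is an interval.
(ii) $r'\dot\theta_0(q)>0$ for all $q\in\Q^+$ and $r\in\mathcal R$.
(iii) The distribution function $F(\cdot|R_i^*)$ of $Y_i$ given $R_i^*$ has a density bounded by a constant that does not depend on $n$.
(iv) The distribution of $R_i^*$ converges weakly to $P_0$, and $\E[RR']$ is nonsingular for $R\sim P_0$.
\end{assumption}

Unbounded errors can be accommodated if the support of $X_i^*$ stays a distance $c>0$ from the endpoints of a known $\mathcal X$. Censor $X_i$ at those endpoints. This preserves NME(i), does not increase $|\varepsilon_i|$, and changes $\E[R_i^*\varepsilon_i]$ by at most $C\E[|\varepsilon_i|1\{|\varepsilon_i|\ge c\}]=O(\tau_n^{K+1})$.

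\medskip
\noindent\textbf{Notation and tools.} Put $s\equiv K+1$. Constants $c$ and $C$ may change from line to line. Probabilities are outer probabilities where necessary. Two standard results are used. The first is the Landau--Kolmogorov inequality on an interval, $\norm{f}_k\le C\norm{f}_0^{1-k/s}\norm{f}_s^{k/s}$. It gives
\begin{equation}\label{eq:interp}
\norm{\vartheta-\tilde\vartheta}_k\le C\norm{\vartheta-\tilde\vartheta}_0^{1-k/s}\qquad\text{for }\vartheta,\tilde\vartheta\in\Theta,\ k\le K .
\end{equation}
The second is Lemma 19.36 of van der Vaart (1998). Let $\mathcal F$ be a class of functions with $|f|\le\bar f$ and $\E f^2<\rho^2$, and let $I(\rho)$ be its $L^2$ bracketing entropy integral over $(0,\rho)$. Then, for a universal $C$,
\begin{equation}\label{eq:max}
\E\sup_{f\in\mathcal F}\sqrt n\,|(\En-\E)f|\le C\,I(\rho)\Big(1+\frac{\bar fI(\rho)}{\rho^2\sqrt n}\Big).
\end{equation}

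\section{Proof of Lemma \ref{lem:exp}}

By \eqref{eq:interp}, which also holds on $\Q^+$, and by A.1(ii), both $D_n\equiv r'\dot\theta_n$ and $D_\vartheta\equiv r'\dot\vartheta$ are bounded away from zero for large $n$ and small $\bar a$. Fix $w$, and let $u(y,x)\in\Q^+$ solve $y=r'\theta_n(u)$ wherever a solution exists. The derivatives of $u$ up to order $K$ are uniformly bounded and Lipschitz, and $F(y|R_i^*)=u(y,X_i^*)$ on this domain.

Implicit differentiation gives $u_y=1/D_n$ and $u_x=-\beta_n(u)u_y$. For any differentiable $f$,
\[
\partial_x[f(u)u_y]=\partial_y[f(u)u_x]=-\partial_y[f(u)\beta_n(u)u_y].
\]
Induction yields Lagrange's formula, $\partial_x^ku=(-1)^k\partial_y^{k-1}[\beta_n(u)^ku_y]$. Since $\partial_y=D_n^{-1}\partial_q$,
\begin{equation}\label{eq:lagr}
B_k(q,r,\theta_n)=-\frac{D_n}{k!}\,\partial_x^ku(y,x)\Big|_{y=r'\theta_n(q)} .
\end{equation}

Let $\Delta=\theta_n-\vartheta$, $r=R_i$, and $\eta=-\varepsilon_i$. If $|\eta|$ exceeds a small constant, the bound in the lemma holds because its left side is bounded. Otherwise, $u$ is defined on the rectangle with corners $(r'\theta_n(q),X_i)$ and $(r'\vartheta(q),X_i^*)$, because $\Q$ lies in the interior of $\Q^+$. Expanding first in $y$ and then in $x$,
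\[
F(r'\vartheta(q)|R_i^*)=q-\frac{r'\Delta(q)}{D_n}+\sum_{k=1}^K\frac{\eta^k}{k!}\partial_x^ku+O(a^2+a|\eta|+|\eta|^s).
\]
By NME(i) and \eqref{eq:lagr},
\[
\E[g_i\mid R_i,X_i^*]=\frac{D_\vartheta}{D_n}\Big(r'\Delta(q)+\sum_{k=1}^K\eta^kB_k(q,r,\theta_n)\Big)+O(a^2+a|\eta|+|\eta|^s).
\]
We have $|D_\vartheta/D_n-1|\le C\norm\Delta_1$. Also, $B_k$ is a polynomial in $r$, $1/D$, and the derivatives of $\vartheta$ of orders up to $k$. Hence $|B_k(q,r,\vartheta)-B_k(q,r,\theta_n)|\le C\norm\Delta_k$. The left side in the lemma is therefore at most
\[
C\Big(a\norm\Delta_1+\sum_{k=1}^K|\eta|^k\norm\Delta_k+|\eta|^s\Big),
\]
and \eqref{eq:interp} completes the proof. \QED

\section{Proofs of Lemmas \ref{lem:id} and \ref{lem:prim}}

\subsection*{Proof of Lemma \ref{lem:id}}

Suppose the conclusion fails. Then there are $k\ge2$, a value $w$ satisfying ID(i), and a set $A$ of positive conditional probability such that, for $x\in A$, equation \eqref{eq:null} holds with $p_k\ne0$ and $p_j=0$ for $j>k$. The set $A$ is infinite because there are no atoms. Fix this $w$, and write $\beta=\beta_0$ and $\alpha=w'\alpha_0$, so that $D=\dot\alpha+\dot\beta x$. Dividing by $p_k$ gives functions $a_0,\dots,a_{k-1}$ on $A$ with
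\begin{equation}\label{eq:dep}
B_k(q,x)=a_0(x)\,r'\delta(q)+\sum_{j=1}^{k-1}a_j(x)B_j(q,x),\qquad x\in A,\ q\in\Q .
\end{equation}

\emph{Step 1: the $a_j$ may be taken to be rational.} Identify two functions on $A$ if they differ at finitely many points. The resulting classes form a vector space over the field $\mathbb R(x)$ of rational functions. The constant $1$ is a nonzero vector because $A$ is infinite. So there is an $\mathbb R(x)$-linear map $\lambda$ from the span of $1,a_0,\dots,a_{k-1}$ to $\mathbb R(x)$ with $\lambda(1)=1$.

For each $q$, the functions $r'\delta(q)$ and $B_j(q,x)$ are rational in $x$, so they act as scalars. Applying $\lambda$ shows that \eqref{eq:dep} holds as an identity of rational functions, with $\lambda(a_j)$ in place of $a_j$. The functions $\lambda(a_j)$ do not depend on $q$. Let $Z$ be the finite set of their poles.

\emph{Step 2: the zero of $D$ moves with $q$.} Let $\omega\equiv\ddot\alpha\dot\beta-\dot\alpha\ddot\beta$. The vector $(\dot\alpha,\dot\beta)$ never vanishes, by A.1(ii). If $\omega\equiv0$ on $\Q$, its direction is constant. The points $(\alpha(q),\beta(q))$ are then collinear, so the quantile lines are parallel or concurrent, contrary to ID(i).

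Thus $\omega\ne0$ on some open interval. There $\dot\beta$ cannot vanish identically, so $\beta\dot\beta\omega\ne0$ on a subinterval. On this subinterval $D$ has a simple zero at $x_q\equiv-\dot\alpha/\dot\beta$, and
\[
\frac{dx_q}{dq}=-\frac{\omega}{\dot\beta^2}\ne0,\qquad \dot D(q,x_q)=\frac{\omega}{\dot\beta}\ne0 .
\]
Choose $q$ in the subinterval with $x_q\notin Z$.

\emph{Step 3: the poles cannot cancel.} If $P$ is a polynomial in $x$ with coefficients differentiable in $q$, then
\[
-\frac1D\frac{\partial}{\partial q}\frac{P}{D^m}=\frac{mP\dot D}{D^{m+2}}-\frac{\dot P}{D^{m+1}} .
\]
Applying this $j-1$ times in \eqref{eq:B} gives, for $j\ge2$ and some polynomial $P_j$ in $x$,
\[
B_j=\frac{(2j-3)!!}{j!}\,\frac{\beta^j\dot D^{j-1}}{D^{2j-2}}+\frac{P_j}{D^{2j-3}} .
\]
So $B_j(q,\cdot)$ has a pole of order exactly $2j-2$ at $x_q$, while $B_1$ and $r'\delta(q)$ have none. In the rational version of \eqref{eq:dep}, the left side has a pole of order $2k-2$ at $x_q$. The right side has one of order at most $2k-4$, a contradiction. \QED

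\subsection*{Proof of Lemma \ref{lem:prim}}

Suppose $\sum_kc_kB_k(\cdot,r,\theta_0)=0$ on $\Q$, and let $j$ be the smallest index with $c_j\ne0$. By analyticity the identity holds on $(0,1)$. Put $y(q)=r'\theta_0(q)$. For smooth $\varphi$ with compact support, $k-1$ integrations by parts in \eqref{eq:B} give
\[
\int_0^1\varphi^{(1)}(y(q))B_k\,dq=\frac1{k!}\int_0^1\varphi^{(k)}(y(q))\beta_0(q)^k\,dq .
\]
Take $\varphi(y)=y^j\chi(y/T)$, where $\chi$ is smooth, has compact support, and equals one near zero. For $k\ge j$, $\varphi^{(k)}$ is bounded uniformly in $T\ge1$ and converges pointwise to $j!\,1\{k=j\}$ as $T\to\infty$. Dominated convergence gives $c_j\int_0^1\beta_0^j\,dq=0$, a contradiction. \QED

\section{Proof of Theorem \ref{thm:main}}

Let $\Theta_*\equiv\{\vartheta\in\Theta:\norm{\vartheta-\theta_0}_0\le a_*\}$. This set is compact in $\norm\cdot_K$. By \eqref{eq:interp} and ID(ii), for small $a_*$ both $D$ and the smallest eigenvalue of $\int_\Q BB'dq$ are bounded away from zero on $\mathcal R\times\Theta_*$. Operators below act on bounded measurable functions on $\Q$, with the norm $\norm\cdot_0$.

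\medskip
\emph{Step 1: invertibility.} The operator $S$ is multiplication by the nonsingular matrix $\E[RR']$, plus an integral operator with a continuous kernel. By the Fredholm alternative, it is invertible if it is injective. Its inverse is then $\E[RR']^{-1}$ plus an integral operator with a continuous kernel.

Let $S\delta=0$. Then $\delta$ is continuous and
\[
0=\int_\Q\delta'S\delta\,dq=\E\int_\Q\{M(R'\delta)\}^2dq+|N\delta|^2,
\]
where $M$ and $\Lambda$ are the analogs of $M_i$ and $\Lambda_i$ at $(R,\theta_0)$. Hence \eqref{eq:null} holds with $p(R)=\Lambda(R'\delta)$, and $\E[Rp_1+e_1p_2]=0$. Lemma~\ref{lem:id} gives $R'\delta(q)=p_1(R)\beta_0(q)$ and $\E[Rp_1]=0$. Therefore $\E[RR']\delta(q)=0$, and $\delta=0$.

The kernels of $\hat S$ and $\hat N$ are built from sample averages of a bounded equicontinuous family of functions of $R_i$, indexed by $\Q^2\times\Theta_*$. The empirical distribution of $R_i$ converges weakly in probability to $P_0$. So these kernels converge uniformly to limits that are continuous in $\vartheta$. After reducing $a_*$, with probability approaching one, $\hat S^{-1}$ exists and has norm at most $C$ for all $\vartheta\in\Theta_*$. Also, $\hat S^{-1}\to_pS^{-1}$ and $\hat N^*\to_pN^*$ in operator norm along any sequence $\vartheta\to_p\theta_0$ in $\Theta_*$.

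\medskip
\emph{Step 2: sampling noise.} Let
\[
\zeta_i(q,\vartheta)\equiv g_i-\E[g_i\mid R_i,X_i^*]=R_i'\dot\vartheta(q)\big(F(R_i'\vartheta(q)|R_i^*)-1\{Y_i\le R_i'\vartheta(q)\}\big).
\]
Put $z_i\equiv(R_iM_i\zeta_i,\,C_i\Lambda_i\zeta_i)$ and $\nu_n(q,\vartheta)\equiv\sqrt n\,\En z_i$. The variables $z_i$ are uniformly bounded and have mean zero. We bound their bracketing entropy in two parts.

The term $R_i\zeta_i$ depends on $(q,\vartheta)$ only through the finite-dimensional vector $(\vartheta(q),\dot\vartheta(q))$. By A.1(iii), a grid of mesh $c\rho^2$ for this vector gives brackets of $L^2$ size $\rho$.

The terms $R_iB'\Lambda_i\zeta_i$ and $C_i\Lambda_i\zeta_i$ are Lipschitz in $(q,\vartheta)$ for the metric $d=|q-\tilde q|+\norm{\vartheta-\tilde\vartheta}_K$, uniformly in the data. Indeed, $B$ is Lipschitz, and $D\ge c$ implies
\[
\int_\Q\big|1\{y\le r'\vartheta(q)\}-1\{y\le r'\tilde\vartheta(q)\}\big|\,dq\le C\norm{\vartheta-\tilde\vartheta}_0 .
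\]
The derivatives of $\vartheta$ up to order $K$ lie in a bounded Lipschitz class, so $\Q\times\Theta_*$ has $\rho$-entropy at most $C/\rho$ in $d$.

Hence the bracketing entropy of $z_i$ is at most $C/\rho$, uniformly in $n$, and its $L^2$ increments are at most $Cd^{1/2}$. By \eqref{eq:max}, $\sup|\nu_n|=O_p(1)$, and $\nu_n$ is asymptotically equicontinuous on $\Q\times\Theta_*$.

\medskip
\emph{Step 3: one update.} Write
\[
g_i=\zeta_i+R_i'(\theta_n-\vartheta)+B'\gamma_{0i}+v_i,
\]
where $v_i$ is the remainder bounded in Lemma~\ref{lem:exp}. The map from $(g_i)$ to $\hat\delta$ in \eqref{eq:phi} is linear. It sends the second term to $\theta_n-\vartheta$, by \eqref{eq:S}. It sends the third to $-\hat S^{-1}\hat N^*\En[R_i^*\varepsilon_i]$, and the fourth to a function of norm at most $C\En\norm{v_i}_0$.

Let $\hat T(f,b)\equiv\hat S^{-1}(f+\hat N^*b)$, $t_n\equiv(\En|\varepsilon_i|^s)^{1/s}$, and $a=\norm{\vartheta-\theta_n}_0$. For all $\vartheta\in\Theta_*$ with $a\le\bar a$, Jensen's inequality gives
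\begin{equation}\label{eq:step}
\big\lVert\vartheta+\hat\delta(\vartheta)-\theta_n-n^{-1/2}\hat T\nu_n(\cdot,\vartheta)\big\rVert_0
\le C\Big(|\En R_i^*\varepsilon_i|+a^{2-1/s}+\sum_{k=1}^st_n^ka^{1-k/s}\Big).
\end{equation}
By Assumption NME, $t_n^s=O_p(\tau_n^s)$ and $\En R_i^*\varepsilon_i=O_p(\tau_n^s+\tau_nn^{-1/2})$.

\medskip
\emph{Step 4: iteration.} The starting value is uniformly consistent. To see this, consider the check-function criterion with the true regressors. Moving a small fixed distance $\rho$ from $\theta_n(q)$ raises its expectation by at least $c\rho^2$, uniformly in $q\in\Q$. These increments are bounded and Lipschitz in $q$ and the coefficients, so their sample averages converge uniformly. Replacing $R_i^*$ by $R_i$ changes them by at most $C\En|\varepsilon_i|=o_p(1)$. By convexity, all the minimizers lie within $\rho$ of $\theta_n(q)$ with probability approaching one.

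Let $a_j\equiv\norm{\vartheta^{(j)}-\theta_n}_0$. Since $\theta_n\in\Theta$, passing to a closest element of $\Theta$ at most doubles the distance to $\theta_n$. Thus $a_0=o_p(1)$. By Young's inequality, $t_n^ka^{1-k/s}\le\kappa a+C_\kappa t_n^s$ for any $\kappa>0$. Hence \eqref{eq:step} implies that, whenever $a_j$ is below a small constant $\tilde a$,
\[
a_{j+1}\le\tfrac12a_j+\xi_n,\qquad \xi_n\equiv C\big(n^{-1/2}\sup|\nu_n|+|\En R_i^*\varepsilon_i|+t_n^s\big)=O_p(n^{-1/2}+\tau_n^s).
\]
With probability approaching one, $a_0\le\tilde a$ and $\xi_n\le\tilde a/2$. Then all $a_j\le\tilde a$, and $a_J\le2^{-J}\tilde a+2\xi_n$. Since $2^{-J}\le n^{-\ln2}=o(n^{-1/2})$, one more application of \eqref{eq:step} proves the rate for $\hat\theta$.

\medskip
\emph{Step 5: limit distribution.} Now let $\tau_n^s=o(n^{-1/2})$. Then $a_J=O_p(n^{-1/2})$ and $t_n^s=o_p(n^{-1/2})$. So the right side of \eqref{eq:step} at $\vartheta^{(J)}$ is $o_p(n^{-1/2})$. By \eqref{eq:interp}, $\norm{\vartheta^{(J)}-\theta_0}_K\to_p0$. With $T(f,b)\equiv S^{-1}(f+N^*b)$, Steps 1 and 2 give
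\[
\sqrt n(\hat\theta-\theta_n)=T\nu_n(\cdot,\theta_0)+o_p(1).
\]
By A.1(iii), $F(R_i'\theta_0(q)|R_i^*)=q+O(|\varepsilon_i|+\norm{\theta_n-\theta_0}_0)$. Up to a term of the same order, the conditional covariance of $\zeta_i(q,\theta_0)$ and $\zeta_i(u,\theta_0)$ is therefore
\[
D(q,R_i,\theta_0)D(u,R_i,\theta_0)\big(\min(q,u)-qu\big).
\]
This is the covariance of $g^0$ given $R=R_i$. So the covariances of $\nu_n(\cdot,\theta_0)$ converge. The Lindeberg theorem and Step 2 give weak convergence to the stated Gaussian process.

For the variance estimator, $\norm{g_i-\zeta_i}_0\le C(a_J+|\varepsilon_i|)$ at $\vartheta^{(J)}$, so $\En\norm{\hat\phi_i-Tz_i}_0^2=o_p(1)$. The products $z_i(q,\vartheta)z_i(u,\vartheta)'$ satisfy the entropy bound of Step 2 and thus a uniform law of large numbers. Since $T$ is a matrix multiplication plus an operator with a continuous kernel, $\hat\Sigma\to_p\Sigma$ uniformly.

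Finally, $\phi(q)$ is $\E[RR']^{-1}Rg^0(q)$ plus terms that are continuous in $U$. For $b\ne0$, with positive probability over $R$, the variable $b'\phi(q)$ therefore jumps at $U=q$. Hence $b'\Sigma(q,q)b>0$. \QED

\section{Proofs of Theorems \ref{thm:ls} and \ref{thm:lower}}

\subsection*{Proof of Theorem \ref{thm:ls}}

Draw $X$ from the distribution that $P_0$ assigns to $X^*$, with mean $\mu$ and variance $v$. Let $\zeta=\pm1$ with equal probabilities, and take $X$, $\zeta$, and $V$ independent. Put $t=\kappa\tau_n$ for a small constant $\kappa>0$, and define
\[
\tilde X=\mu+\lambda(X-\mu),\qquad X^*=\tilde X+t(s_0+s_1\tilde X)\zeta .
\]
Here $\lambda$ is the root near one of
\[
\lambda(1-\lambda)v=t^2\{(s_0+s_1\mu)^2+s_1^2\lambda^2v\},
\]
so $1-\lambda$ is of exact order $t^2$. Generate $Y$ from \eqref{eq:ls}.

In the first process, $X^*$ is the true regressor and the coefficients are $\theta_0$. The error $\varepsilon=X-X^*$ is nondifferential and has mean zero. The equation for $\lambda$ says that it is uncorrelated with $X^*$. For small $\kappa$ and large $n$, $|\varepsilon|\le\tau_n$ and $X^*\in\mathcal X$.

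Substitution shows that the same $Y$ satisfies
\[
Y=b_0+b_1\tilde X+(s_0+s_1\tilde X)\tilde V,\qquad \tilde V=V+t\zeta(b_1+s_1V),
\]
and $\tilde V$ is independent of $X$. In the second process, $X$ is the true regressor and there is no error. With $\bar\beta=b_1+s_1Q_{\tilde V}$ and $\bar\alpha=b_0+s_0Q_{\tilde V}$, its coefficients are
\[
\tilde\beta=\lambda\bar\beta,\qquad \tilde\alpha=\bar\alpha+(1-\lambda)\mu\bar\beta .
\]
The distribution function of $\tilde V$ is the average of two affine reparametrizations of that of $V$, both tending to the identity. So $\tilde V$ has a bounded density, and $Q_{\tilde V}\to Q_V$ with all derivatives on $\Q^+$. Both processes therefore satisfy the assumptions for large $n$. Finally,
\[
s_0(\beta_0-\tilde\beta)-s_1(\alpha_0-\tilde\alpha)=(1-\lambda)(s_0+s_1\mu)\bar\beta ,
\]
which is of exact order $\tau_n^2$ at $q_0$. \QED

\subsection*{Proof of Theorem \ref{thm:lower}}

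Let $p$ be proportional to the square of the Fourier transform of a nonzero, real, even, smooth function with compact support. Rescale it so that $\int|t|^sp(t)dt=1$. Then $p$ is symmetric and rapidly decreasing, and its Fourier transform vanishes outside some interval $[-\bar\lambda,\bar\lambda]$.

Let $I\subset\Q^+$ be a compact interval around $q_0$ on which $\beta_0\ne0$. Let $\chi$ be smooth and supported in the interior of $I$, with $\chi(q_0)=1$. Write $\tau=\tau_n$, and put $h=c_1\tau$ and $a=c_2h^s$. Define $\theta_n^\pm$ by adding
\[
\pm a\,\chi(q)\cos((q-q_0)/h)
\]
to the intercept, leaving the conditional quantile function otherwise unchanged. For small $c_2$ and large $n$, the result is a quantile function that satisfies Assumptions LQ and A.1(iii). The two intercepts differ by $2a$ at $q_0$.

Generate $Y$ from a uniform rank. The two distributions of $(Y,X)$ can differ only through ranks in $I$. Let $f$ be the density of $X^*$, and put $H_x(z)\equiv f(z)\,p((x-z)/\tau)/\tau$ and $z(q)\equiv(y-\alpha_0(q))/\beta_0(q)$. These ranks contribute the densities
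\[
f_\pm(y,x)=\int_IH_x\Big(z(q)\mp\frac{a\chi(q)\cos((q-q_0)/h)}{\beta_0(q)}\Big)\frac{dq}{|\beta_0(q)|},
\]
which vanish unless $y$ lies in a fixed bounded set.

Expand in $a$ through order $m-1$. The remainder is $O(a^m\tau^{-m-1})=O(\tau^{Km-1})$. Even powers cancel in $f_+-f_-$, and an odd power of the cosine contains only nonzero harmonics. Write $p$ as a Fourier integral. Each surviving term is then a superposition, with total weight bounded by a power of $1/\tau$, of integrals
\[
\int_I A(q)\exp\big\{\mathrm i\,h^{-1}(\ell q-h\lambda z(q))\big\}\,dq,\qquad \ell\in\mathbb Z\setminus\{0\},\quad|\lambda|\le\bar\lambda/\tau .
\]
Here $A$ is supported in the interior of $I$, and all derivatives of $A$ and of $h\lambda z$ are bounded uniformly in $y$, $\lambda$, and $n$. For small $c_1$ we have $|h\lambda\dot z|\le1/2$, so $|\ell-h\lambda\dot z|\ge1/2$. Repeated integration by parts shows that each integral is smaller than every power of $h$.

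Since $m$ is arbitrary, $\sup|f_+-f_-|$ is smaller than every power of $\tau$. So is $\Pr(X\notin\mathcal X)$, and hence so is the total variation distance for one observation. The distance for the sample is at most $n$ times as large, and $\tau\le n^{-b}$. \QED

\section{Proof of Theorem \ref{thm:gmm}}

Choose $c_2,\dots,c_K$ so that, for every polynomial $P$ of degree at most $K$,
\[
\E\Big[P(\varepsilon_i/h)-\sum_{k=2}^Kc_k(\nabla_1^kP)(\varepsilon_i/h)\Big]=P(0).
\]
This is automatic for degree at most one. For $P(t)=t^j$, $2\le j\le K$, it is a triangular linear system with diagonal entries $j!$, bounded coefficients, and right sides $\E(\varepsilon_i/h)^j=o(1)$. Hence $c_k=o(1)$. Put $\gamma_{nk}=h^kc_k$, $b=(\theta',\gamma')'$, and $b_n=(\theta_0',\gamma_n')'$.

By NS(ii), $G(t,\theta_0)$ is a polynomial of degree at most $K$ that vanishes at zero, plus $O(|t|^s)$. By independence,
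\[
\E\psi_i(b_n)=O\big(\E|\varepsilon_i|^s+h^s\max_k|c_k|\big)=o(n^{-1/2}).
\]
The difference $\nabla_h^kG(t,\theta)$ is a weighted average of $\partial_t^kG$ over $[t,t+kh]$. So $\E\psi_i(b)$ and its Jacobian converge uniformly to $m(b)$ and its Jacobian.

Bounded, suitably measurable VC classes are Donsker and pre-Gaussian uniformly in the underlying distribution (van der Vaart and Wellner, 1996, Theorem 2.8.3). In particular, $\sup_\theta|(\En-\E)g(X_i+jh,S_i,\theta)|=O_p(n^{-1/2})$ for $j=0,\dots,K$. Also,
\[
n^{-1/2}h^{-k}|\gamma_k|\le n^{-1/2}|c_k|+h|\gamma_k-\gamma_{nk}| .
\]
Therefore, uniformly on $\mathcal B$,
\[
(\En-\E)\psi_i(b)=(\En-\E)g(X_i,S_i,\theta)+o_p\big(n^{-1/2}+|b-b_n|\big).
\]
So $\En\psi_i\to_pm$ uniformly, and $\hat b-b_n\to_p0$ by NS(iii). Asymptotic equicontinuity and the mean square continuity in NS(i) then give, for any $\tilde b=b_n+o_p(1)$,
\[
\En\psi_i(\tilde b)=\En g(X_i^*,S_i,\theta_0)+\Psi(\tilde b-b_n)+o_p\big(n^{-1/2}+|\tilde b-b_n|\big).
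\]
The rest follows Pakes and Pollard (1989). Comparing the criterion at $\hat b$ and at $b_n$ gives $\hat b-b_n=O_p(n^{-1/2})$, because $\Psi$ has full column rank. Let
\[
b^\dagger=b_n-(\Psi'\Xi\Psi)^{-1}\Psi'\Xi\,\En g(X_i^*,S_i,\theta_0)
\]
be the minimizer of the linearized criterion. Comparing the criterion at $\hat b$ and at $b^\dagger$ gives $(\hat b-b^\dagger)'\Psi'\Xi\Psi(\hat b-b^\dagger)=o_p(1/n)$, which is the claim. \QED

\end{document}
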